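# The Factor e for Earliest Arrival Flows with Load-Dependent Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhler and Skutella showed that, with load-dependent transit times, a temporally repeated flow can meet any given demand within twice the optimal time. We ask what is lost if one $s$-$t$-flow has to serve all demands up to a given bound at once. Baumann and Köhler placed the best factor for this problem between $5/4$ and $4$. We show that it is at least $\mathrm e=2.718\ldots$. Below $\mathrm e$, not even a fixed positive fraction of each demand can be guaranteed. The examples consist of a single arc, and an affine transit time function already forces a factor above $2.48$.

We also prove matching upper bounds for transit times that are finite, positive, continuous, and nondecreasing in the static flow rate. If finite inflow capacities occur only on arcs with fixed transit time, then one flow meets every demand up to the given bound within $\mathrm e+\varepsilon$ times its optimal time. With arbitrary inflow capacities, the same holds for a fraction $\Omega(\varepsilon^2)$ of every demand. These are existence results, obtained from a fixed point argument, and they need no convexity assumption.

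**Key words.** flow over time, earliest arrival flow, load-dependent transit time, lower bound, fixed point

**AMS subject classifications.** 90B10, 90B20, 90C35

## 1. Introduction.

In an evacuation it is usually unknown how much time remains. A good plan should therefore bring out many people early and still do well if more time turns out to be available. Congestion puts these aims in conflict. A lightly loaded road delivers its first cars quickly, whereas a high throughput requires a load that slows everybody down. This paper measures the conflict in the model of Köhler and Skutella [10], where the speed on an arc is a function of the amount of flow on it.

**Problem definition and notation.** Let $(V,E)$ be a directed network with source $s$ and sink $t$. We assume that $t$ is reachable from $s$ and that no arc enters $s$ or leaves $t$. Arc $a$ has an inflow capacity $u_a\in(0,\infty]$ and a transit time $\hat\tau_a(y)$ at load $y$. Flow may wait at nodes.

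Let $T^*(D)$ be the infimum of the time horizons of flows of value at least $D$. For a flow over time $f$, let $T_f(D)$ be the first time at which $D$ units have reached $t$. Given $\bar D>0$, $\alpha\ge1$, and $0<\beta\le1$, we call $f$ *$(\alpha,\beta)$-universal up to $\bar D$* if

$$T_f(\beta D)\;\le\;\alpha\,T^*(D)\qquad\text{for all }0<D\le\bar D .$$

For $\beta=1$, these are the $\alpha$-earliest arrival flows of [3], described by demands instead of time horizons.

**Results for fixed transit times.** Ford and Fulkerson [5] solved the maximum flow problem for one time horizon. Gale [6] proved that a single $s$-$t$-flow is optimal for all horizons, so that $\alpha=\beta=1$ is possible. This fails for several sinks with prescribed demands. Groß, Kappmeier, Schmidt, and Schmidt [7] study approximate earliest arrival flows in that setting.

**Existing results for load-dependent transit times.** For one given demand $D$ and any $\alpha>1$, a temporally repeated flow delivers $(\alpha-1)D$ within $\alpha$ times the optimal time [10, Corollary 3.4]. In particular, the factor $2$ suffices for the full demand. The flow depends on $D$.

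Baumann and Köhler [3] showed that Gale's theorem does not carry over to this model. They gave the lower bound $5/4$ on $\alpha$, and they obtained $\alpha=4$ by running optimal flows for doubling time horizons one after another. We know of no later improvement of either bound.

**New results.** We prove the following statements under the regularity conditions of Assumption 2.1.

1. For every $\alpha<\mathrm e$ and every $\beta>0$, there is an instance with one arc that has no $(\alpha,\beta)$-universal flow. For $\beta=1$, the affine static transit time $1+x$ rules out every $\alpha\le2.48$. Thus neither guarantee of [10] can be achieved for all demands at once, by flows of any kind (Corollaries 4.2 and 4.3).
2. If every arc of finite capacity has a fixed transit time, then $(\mathrm e+\varepsilon,1)$-universal flows exist for every $\varepsilon>0$. The optimal factor for these networks is therefore exactly $\mathrm e$, as an infimum (Theorem 3.1(a)).
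3. With arbitrary capacities, $(\mathrm e+\varepsilon,\beta)$-universal flows exist for some $\beta=\Omega(\varepsilon^2)$. Hence $\mathrm e$ is the exact threshold for guaranteeing a constant fraction of every demand (Theorem 3.1(b)).

The constants $4$ and $\mathrm e$ are the optimal deterministic and randomized ratios for online bidding; see Chrobak, Kenyon, Noga, and Young [4]. Our lower bound adapts the averaging over scales used for such problems. The connection is that an arc with uniform speed acts like an average of interleaved sequences of batches.

For the upper bound, we let every arc offer a timetable. The timetables determine minimum cuts over time, and the cuts tell each arc in which time windows it is needed. The main step is a continuous rule for adapting a timetable to such windows. Its recurrence is related in spirit to the $\mathrm e$-competitive speed scaling rule of Bansal, Kimbrel, and Pruhs [2]. Kakutani's theorem then makes the timetables and the cuts agree.

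Section 2 describes the model. Section 3 contains the upper bounds, and section 4 the examples.

## 2. The model.

### 2.1. Description of the model.

We give every arc length $1$. All flow on arc $a$ moves at speed $1/\hat\tau_a(\ell_a(\theta))$, where $\ell_a(\theta)$ is the load at time $\theta$. Inflow rates are integrable and at most $u_a$. Let $A_a(\theta)$ and $B_a(\theta)$ be the amounts that have entered and left the arc by time $\theta$. Both vanish for $\theta\le0$, and $\ell_a=A_a-B_a$.

At every node other than $s$, cumulative departures never exceed cumulative arrivals. At the time horizon, all flow that has left $s$ is at $t$.

*Assumption 2.1.* Each $\hat\tau_a:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing, and $y/\hat\tau_a(y)$ is nondecreasing.

In [10], the function $\hat\tau_a$ is obtained from a static transit time function $\tau_a$ through $\hat\tau_a(x\tau_a(x))=\tau_a(x)$. Assumption 2.1 then holds if $\tau_a$ is positive, continuous, and nondecreasing, either on $[0,\infty)$ or on an interval $[0,\bar x)$ at whose end it tends to infinity. This covers the functions of the Bureau of Public Roads and of Davidson. It excludes functions $\hat\tau_a$ that take the value $\infty$, which appear in some examples of [10].

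It helps to equip an arc with an *odometer* that shows $\int_0^\theta d\nu/\hat\tau_a(\ell_a(\nu))$ at time $\theta$. Flow leaves the arc when the odometer has advanced by $1$ since its entry. The time $\theta(\xi)$ at which the odometer shows $\xi$ satisfies

$$\theta'(\xi)=\hat\tau_a\big(A_a(\theta(\xi))-A_a(\theta(\xi-1))\big),\qquad \theta(\xi)=0\ \text{ for }\xi\le0. \tag{1}$$

For a given inflow, Peano's theorem solves (1) on one unit interval after another. Our arguments apply to every solution.

### 2.2. Basic observations.

The first lemma is a version of the bound by cuts over time [1, 5]. It uses the identity between flow value and distance traveled from [10, equation (4)].

LEMMA 2.2. *Suppose that some flow delivers $D$ units by time $T$. Let $\pi\in[0,\infty)^V$ satisfy $\pi_s=0$ and $\pi_t\ge T$. Then there are numbers $m_a\ge0$ with $\sum_a m_a\ge D$ such that, for every arc $a=(v,w)$ with $m_a>0$,*

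$$\hat\tau_a(m_a)\le\pi_w-\pi_v\qquad\text{and}\qquad m_a\le u_a(\pi_w-\pi_v).$$

*Proof.* Put $m_a:=(B_a(\pi_w)-A_a(\pi_v))^+$. Add the conservation inequalities of the intermediate nodes, taking node $v$ at time $\pi_v$, to the inequality stating that $t$ has received $D$ units by time $\pi_t$. This gives $\sum_a m_a\ge D$.

Flow leaves an arc in the order of entry. So if $m_a>0$, then $m_a$ units traverse all of $a$ during $[\pi_v,\pi_w]$, which implies the capacity bound. Let $m(\theta)\le\min\{m_a,\ell_a(\theta)\}$ be the part of these units that is on the arc at time $\theta$. Every unit travels distance $1$, so

$$m_a=\int_{\pi_v}^{\pi_w}\frac{m(\theta)}{\hat\tau_a(\ell_a(\theta))}\,d\theta\le\int_{\pi_v}^{\pi_w}\frac{m(\theta)}{\hat\tau_a(m(\theta))}\,d\theta\le(\pi_w-\pi_v)\frac{m_a}{\hat\tau_a(m_a)}.\qquad∎$$

A *plan* for an arc is a pair of continuous nondecreasing functions $B\le A$ that vanish for $\theta\le0$. We regard the numbers $z\ge0$ as slots. Slot $z$ has entry time $A^{-1}(z)$ and deadline $B^{-1}(z)$, which are unique for almost all slots in the respective ranges. The plan is *safe* if we may use an arbitrary fraction of each slot, at its entry time, without violating the capacity or any deadline.

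A *gate* is an arc with fixed transit time $\tau$ and finite capacity $u$. It has the safe plan

$$A(\theta)=u\,\theta^+,\qquad B(\theta)=u\,(\theta-\tau)^+. \tag{2}$$

All other arcs are called *roads*. For a road, fix an integer $N\ge1$ and a number $\delta>0$, and put

$$L:=N+1,\qquad c(y):=\hat\tau(y)+\delta y .$$

Let $(M_k)_{k\in\mathbb Z}$ be nondecreasing, with $M_k=0$ for $k\le0$. Its *step plan* is given by

$$\theta_0=0,\qquad\theta_k=\theta_{k-1}+\frac{c(M_k-M_{k-L})}{N},\qquad A(\theta_k)=M_k,\qquad B(\theta_k)=M_{k-N},$$

with linear interpolation in between. *Step $k$* is the time interval $[\theta_{k-1},\theta_k]$, and its *range* is the interval of slots

$$[M_{k-L},M_k]=[B(\theta_{k-1}),A(\theta_k)]. \tag{3}$$

Every step lasts at least $c(0)/N$, so the steps cover $[0,\infty)$.

LEMMA 2.3. *The inflow rate of a step plan is at most $N/\delta$. If $u\ge N/\delta$, then the plan is safe.*

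*Proof.* The rate bound follows from $c(M_k-M_{k-L})\ge\delta(M_k-M_{k-1})$.

We show by induction that the actual speed during step $k$ is at least $1/c(M_k-M_{k-L})$. If this holds for all earlier steps, then flow has advanced by at least $1/N$ in each of them. The slots below $M_{k-L}$ have therefore left by time $\theta_{k-1}$. Hence the load during step $k$ is at most $M_k-M_{k-L}$, and the claim follows.

A slot that enters after a fraction $\lambda$ of step $k$ has thus covered distance $1$ after the same fraction of step $k+N$. This is its deadline. ∎

## 3. Universal flows.

THEOREM 3.1. *Let Assumption 2.1 hold, and let $\bar D>0$ and $0<\varepsilon\le1$.*

(a) *If every arc of finite capacity has a fixed transit time, then there is a flow that is $(\mathrm e+\varepsilon,1)$-universal up to $\bar D$.*

(b) *For arbitrary capacities, there is a flow that is $(\mathrm e+\varepsilon,\beta)$-universal up to $\bar D$, where $\beta=\Omega(\varepsilon^2)$ depends only on $\varepsilon$.*

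Sections 3.1 and 3.2 deal with a single road, and section 3.3 with the cuts of the network. They are combined in sections 3.4 and 3.5.

### 3.1. A recurrence.

The following lemma is the source of the constant $\mathrm e$.

LEMMA 3.2. *Let $L\ge2$ be an integer and $g:=1-1/L$. Let $0\le G\le F$ be continuous nondecreasing functions on $[0,\infty)$, where $F$ is strictly increasing and unbounded. Then there are nondecreasing sequences $(z_k)_{k\in\mathbb Z}$ and $(r_k)_{k\ge0}$, with $z_k=0$ for $k\le0$, such that for all $k\ge1$,*

$$G(z_k)\le r_{k-1}\le r_k\le F(z_{k-L}), \tag{4}$$

$$F(z_k)-G(z_{k-L})\le L\,g^{-L-1}(r_k-r_{k-1}). \tag{5}$$

*If $F$ and $G$ are jointly continuous in their argument and finitely many parameters, then each $z_k$ is continuous in these parameters.*

*Proof.* Write $F_k:=F(z_k)$, $G_k:=G(z_k)$, and $\lambda:=g^L$. Define

$$r_k:=\lambda F_k+\frac1L\sum_{i=0}^{L-1}g^i\,G_{k-i}. \tag{6}$$

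The coefficients in (6) add up to $1$. In particular, $r_0\ge G_0$. For $k\ge1$, let $z_k$ solve

$$\lambda L\,(F_k-F_{k-1})=r_{k-1}-G_k. \tag{7}$$

Suppose that $r_{k-1}\ge G_{k-1}$. As a function of $z_k$, the left side of (7) minus the right side is continuous, strictly increasing, unbounded, and nonpositive at $z_{k-1}$. So there is a unique solution, it satisfies $z_k\ge z_{k-1}$, and it is continuous in the parameters. Equation (7) then gives $G_k\le r_{k-1}$.

By (6),

$$r_k-g\,r_{k-1}=\lambda(F_k-gF_{k-1})+\frac{G_k-\lambda G_{k-L}}{L}.$$

Substituting (7), we obtain

$$r_k-r_{k-1}=\frac{\lambda}{L}\,(F_{k-1}-G_{k-L})\ge0. \tag{8}$$

Thus $r_k\ge G_k$, and the construction continues. This proves the first two inequalities of (4).

Next, (6) and monotonicity give $r_{k-1}\le\lambda F_k+(1-\lambda)G_k$. By (7), it follows that $L(F_k-F_{k-1})\le F_k-G_k$. Consequently,

$$F_k-x\le g^{-1}(F_{k-1}-x)\qquad\text{for every }x\le G_k. \tag{9}$$

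Taking $x=G_{k-L}$ and using (8) proves (5).

Finally, let $k\ge0$. We sum (8) over $L$ steps and apply (9) repeatedly to each term:

$$\begin{aligned}
r_{k+L}-r_k&=\frac{\lambda}{L}\sum_{i=0}^{L-1}(F_{k+L-1-i}-G_{k-i})\\
&\le\frac1L\sum_{i=0}^{L-1}g^{i+1}(F_k-G_{k-i})\;\le\;\frac1L\sum_{i=0}^{L-1}g^{i}(F_k-G_{k-i})\;=\;F_k-r_k .
\end{aligned}$$

Hence $r_{k+L}\le F_k$. For $1\le k<L$ we have $r_k\le r_L\le F_0=F_{k-L}$. This completes the proof of (4). ∎

### 3.2. A plan for weighted intervals.

Given a step plan and an interval $J$ of slots, let $\operatorname{dur}(J)$ be the total length of the steps whose range meets $J$. Sending $y$ units as one isolated batch takes time about $c(y)$. We show that a family of overlapping intervals can be served within a factor close to $\mathrm e$ of this, on average, provided that their left and right endpoints are ordered alike.

Let $\Delta_n$ denote the set of probability vectors in $\mathbb R^n$, and put

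$$\rho_N:=(1+1/N)^{N+3}.$$

Then $\rho_N>\mathrm e$ and $\rho_N=\mathrm e+O(1/N)$.

LEMMA 3.3. *Fix a road and $N$, $\delta$, $n$, $Z>0$, and $\rho>\rho_N$. One can assign a step plan $(A,B)$ to every $(x,y,\omega)\in[0,Z]^n\times[0,Z]^n\times\Delta_n$ so that the following hold.*

(i) *$A(\theta)$ and $B(\theta)$ are jointly continuous in $(x,y,\omega,\theta)$.*

(ii) *If both $x_j$ and $x_j+y_j$ are nondecreasing in $j$ on the support of $\omega$, then*

$$\sum_j\omega_j\operatorname{dur}([x_j,x_j+y_j])\;<\;\rho\sum_j\omega_j\,c(y_j).$$

*Proof.* Let $\eta>0$ be small, and let $\psi(z):=\min\{1,z^+\}$. We apply Lemma 3.2 to smoothed distribution functions of the left and right endpoints,

$$F(z):=\eta(1+z)+\sum_j\omega_j\,\psi\Big(\frac{z-x_j+\eta}{\eta}\Big),\qquad G(z):=\sum_j\omega_j\,\psi\Big(\frac{z-x_j-y_j}{\eta}\Big).$$

Take the step plan of $M_k:=\min\{z_k,2Z+1\}$, and write $\ell_k:=M_k-M_{k-L}$. All $M_k$ and $\theta_k$ are continuous in $(x,y,\omega)$, and every step lasts at least $c(0)/N$. This gives (i).

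For (ii), let $K$ be the set of $k\ge1$ with $z_{k-L}\le2Z$. Only these steps can have a range that meets one of the intervals. If the range of step $k$ meets $[x_j,x_j+y_j]$, then $z_k\ge x_j$ and $z_{k-L}\le x_j+y_j$. In that case, index $j$ contributes $\omega_j$ to $F(z_k)-G(z_{k-L})$. All other contributions to this difference are nonnegative. Since $Lg^{-L-1}/N=\rho_N$, inequality (5) yields

$$\sum_j\omega_j\operatorname{dur}([x_j,x_j+y_j])\le\rho_N\sum_{k\in K}(r_k-r_{k-1})\,c(\ell_k). \tag{10}$$

Put $\eta':=\eta(1+2Z)$ and $W_j:=\omega_1+\dots+\omega_j$. By (4), the intervals $[r_{k-1},r_k]$ with $k\in K$ lie in $[0,1+\eta']$, and their interiors are disjoint. Suppose that one of them contains a point $r$ with

$$W_{j-1}+\eta'<r<W_j \tag{11}$$

for some $j$, which then belongs to the support of $\omega$. We claim that $\ell_k\le y_j+2\eta$.

Indeed, $F(z_{k-L})\ge r$, so some index $i\ge j$ in the support contributes a positive amount to $F(z_{k-L})$. Therefore $z_{k-L}>x_i-\eta\ge x_j-\eta$. Similarly, $G(z_k)\le r<W_j$, so some index $i\le j$ in the support contributes less than $\omega_i$ to $G(z_k)$. Therefore $z_k<x_i+y_i+\eta\le x_j+y_j+\eta$. This proves the claim.

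The points satisfying (11) for a given $j$ have measure at most $\omega_j$. The points of $[0,1+\eta']$ satisfying it for no $j$ have measure at most $(n+1)\eta'$, and for them we use $\ell_k\le2Z+1$. So the right side of (10) is at most

$$\rho_N\Big(\sum_j\omega_j\,c(y_j+2\eta)+(n+1)\,\eta'\,c(2Z+1)\Big).$$

The function $c$ is uniformly continuous on bounded intervals and is at least $c(0)>0$. Hence one sufficiently small $\eta$ gives (ii) for all $(x,y,\omega)$. ∎

### 3.3. Chains of minimum cuts.

Fix a time unit $h>0$ and an integer $I\ge0$. For $i=0,\dots,I$, let

$$\mathcal C_i:=\big\{\sigma\in\{0,\dots,I+1\}^V:\ \sigma_s=0,\ \sigma_t=i+1\big\}.$$

Given a plan for every arc, define

$$\operatorname{cap}(\sigma):=\sum_{a=(v,w)\in E}\big(B_a(h\sigma_w-h)-A_a(h\sigma_v)\big)^+ .$$

LEMMA 3.4. *If all plans are safe, then there is one flow over time that, for every $i\le I$, delivers at least $\min_{\sigma\in\mathcal C_i}\operatorname{cap}(\sigma)$ units by time $ih$.*

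*Proof.* Form a time-expanded network with nodes $(v,l)$, $0\le l\le I$, and source $(s,0)$. For $v\ne t$, add uncapacitated arcs from $(v,l)$ to $(v,l+1)$. For $a=(v,w)$ and $l<l'$, add an arc from $(v,l)$ to $(w,l')$ whose capacity is the length of the interval of slots

$$[A_a(lh),A_a(lh+h)]\cap[B_a(l'h-h),B_a(l'h)].$$

Let $\sigma$ put $(v,l)$ on the source side if and only if $l\ge\sigma_v$. The capacity of this cut is $\operatorname{cap}(\sigma)$. Hence the maximum flow value into $\{(t,0),\dots,(t,i)\}$ is $\min_{\mathcal C_i}\operatorname{cap}$.

As in Gale's theorem [6], one static flow attains all these maxima. To find it, open the copies of $t$ in chronological order and augment to a maximum flow each time. An augmenting path can be stopped at the first copy of $t$ that it reaches, so the inflow of an open copy never decreases.

If this flow uses a certain fraction of the capacity of an arc copy, we use the same fraction of each of its slots. These slots enter no earlier than $lh$ and, by safety, arrive no later than $l'h$. With waiting at the nodes, this is the required flow over time. ∎

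Minimum cuts do not vary continuously with the plans, so we work with distributions over cuts. Let $P$ be the set of tuples $p=(p_0,\dots,p_I)$, where $p_i$ is a probability distribution on $\mathcal C_i$. The next lemma is based on the standard uncrossing by level sets; see [11].

LEMMA 3.5. *There are an integer $n$ and continuous maps $\sigma^1\le\dots\le\sigma^n$ from $P$ to $[0,I+1]^V$, independent of the plans, with the following property. If every $p_i$ is supported on minimizers of $\operatorname{cap}$ in $\mathcal C_i$, then for every $i$, one of the vectors $\sigma^j(p)$ is such a minimizer.*

*Proof.* Let $\varphi(v,l):=\sum_i p_i(\{\sigma:\sigma_v\le l\})$. For $0<r<I+1$, define

$$\tilde\sigma_v(r):=\big|\{l\in\{0,\dots,I\}:\varphi(v,l)<r\}\big| .$$

The vector $\tilde\sigma(r)$ is nondecreasing in $r$, has at most $|V|(I+1)$ jumps, and belongs to $\mathcal C_i$ for $i<r<i+1$. Put $Q:=|V|(I+1)+1$ and $n:=Q(I+1)$. Let $\sigma^j(p)$ be the average of $\tilde\sigma$ over $((j-1)/Q,j/Q)$. These averages are continuous in $p$ and nondecreasing in $j$.

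Consider an arc of the time-expanded network from $(v,l)$ to $(w,l')$. It is cut by $\tilde\sigma(r)$ for a set of values $r$ of measure $(\varphi(v,l)-\varphi(w,l'))^+$. This is at most the sum over $i$ of the probabilities that the arc is cut under $p_i$. Therefore

$$\int_0^{I+1}\operatorname{cap}(\tilde\sigma(r))\,dr\le\sum_i\sum_\sigma p_i(\sigma)\operatorname{cap}(\sigma)=\sum_i\min_{\mathcal C_i}\operatorname{cap}.$$

It follows that $\tilde\sigma(r)$ is a minimizer in its class for almost all $r$. Of the $Q$ averaging intervals inside $(i,i+1)$, at least one contains no jump. Its average is a minimizer in $\mathcal C_i$. ∎

### 3.4. Matching the plans to the cuts.

We use Kakutani's theorem [8] in the following form. A correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

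Fix $N$ and $\rho>\rho_N$. For each road $a$, fix $\delta_a>0$ with $N/\delta_a\le u_a$, and let $c_a(y):=\hat\tau_a(y)+\delta_ay$. This is an increasing homeomorphism from $[0,\infty)$ onto $[c_a(0),\infty)$. Gates always use the plan (2).

LEMMA 3.6. *There are safe plans for the roads such that every $\mathcal C_i$ contains a minimizer $\sigma$ of $\operatorname{cap}$ with the following property. For every road $a=(v,w)$ and every $y\ge0$,*

$$\rho\,c_a(y)\le h(\sigma_w-\sigma_v-1)\quad\Longrightarrow\quad B_a(h\sigma_w-h)-A_a(h\sigma_v)\ge y. \tag{12}$$

*Proof.* Let $Z_a:=N(I+1)h/\delta_a$. A *state* consists of a point $p\in P$ and, for each road $a$, vectors $x^a\in[0,Z_a]^n$ and $\omega^a\in\Delta_n$. The states form a compact convex set.

Fix a state and a road $a=(v,w)$, and drop the index $a$. For $j=1,\dots,n$, define a time window $[b_j,b'_j]$ and a target amount $y_j$ by

$$b_j:=h\sigma^j_v(p),\qquad b'_j:=\max\{h\sigma^j_w(p)-h,\ b_j+\rho\,c(0)\},\qquad\rho\,c(y_j)=b'_j-b_j .$$

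These numbers are continuous in $p$. Both $b_j$ and $b'_j$ are nondecreasing in $j$, and $y_j\in[0,Z]$. Give the road the plan $(A,B)$ that Lemma 3.3 assigns to $(x,y,\omega)$. It is safe by Lemma 2.3.

The *successors* of the state are obtained by making the following replacements simultaneously:

- each $p_i$ is replaced by any distribution on the minimizers of $\operatorname{cap}$ in $\mathcal C_i$;
- on each road, $x_j$ is replaced by $A(b_j)$, which lies in $[0,Z]$ by the rate bound of Lemma 2.3;
- on each road, $\omega$ is replaced by any distribution on the indices that maximize $d_j:=x_j+y_j-B(b'_j)$.

The set of successors is nonempty and convex. By Lemma 3.3(i), the quantities $\operatorname{cap}(\sigma)$, $A(b_j)$, and $d_j$ are continuous in the state, so the correspondence has a closed graph. Consider a fixed point.

We claim that $d:=\max_jd_j\le0$ on every road. Suppose that $d>0$. For $j$ in the support of $\omega$,

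$$x_j=A(b_j)\qquad\text{and}\qquad x_j+y_j=B(b'_j)+d .$$

Both expressions are nondecreasing in $j$, so Lemma 3.3(ii) applies. Now let $j$ be in the support, and let step $k$ intersect the time window $[b_j,b'_j]$. Then

$$A(\theta_k)\ge A(b_j)=x_j\qquad\text{and}\qquad B(\theta_{k-1})\le B(b'_j)<x_j+y_j .$$

By (3), the range of step $k$ meets $[x_j,x_j+y_j]$. Since these steps cover the window,

$$\operatorname{dur}([x_j,x_j+y_j])\ge b'_j-b_j=\rho\,c(y_j).$$

Averaging with the weights $\omega_j$ contradicts Lemma 3.3(ii).

Hence $B(b'_j)-A(b_j)\ge y_j$ for every road and every $j$. Given $i$, use Lemma 3.5 to choose $j$ such that $\sigma:=\sigma^j(p)$ is a minimizer in $\mathcal C_i$. If the premise of (12) holds, then $b'_j=h\sigma_w-h$ and $y\le y_j$. This proves (12). ∎

### 3.5. Proof of Theorem 3.1.

Let $\alpha:=\mathrm e+\varepsilon$ and $\rho:=\mathrm e+\varepsilon/2$. Choose $N=O(1/\varepsilon)$ with $\rho_N<\rho$, and put $\kappa:=\varepsilon/10$. Then

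$$(1+\kappa)\rho+\kappa\le\alpha. \tag{13}$$

Let $\beta:=1$ in case (a) and $\beta:=\kappa/N$ in case (b). With $\tau_{\min}:=\min_a\hat\tau_a(0)$, set

$$h:=\kappa\tau_{\min},\qquad I:=\lfloor\alpha(T^*(\bar D)+1)/h\rfloor .$$

For a road $a$, let $\delta_a:=\kappa\tau_{\min}/\bar D$ if $u_a=\infty$, and $\delta_a:=N/u_a$ otherwise. The second possibility arises only in case (b). Take the plans of Lemma 3.6 and the flow $f$ that Lemma 3.4 provides for them.

Let $D\le\bar D$ and $T^*(D)<T\le T^*(\bar D)+1$. Put $i:=\lfloor\alpha T/h\rfloor$, and let $\sigma\in\mathcal C_i$ be the minimizer from Lemma 3.6. The vector $\pi:=h\sigma/\alpha$ satisfies $\pi_s=0$ and $\pi_t>T$. Let $m_a$ be the numbers of Lemma 2.2.

We show that each arc $a=(v,w)$ contributes at least $m'_a:=\beta\min\{m_a,\bar D\}$ to $\operatorname{cap}(\sigma)$. We may assume that $m_a>0$. Then $S:=\pi_w-\pi_v\ge\hat\tau_a(m_a)\ge\tau_{\min}$, and (13) gives

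$$h(\sigma_w-\sigma_v-1)=\alpha S-h\ge(1+\kappa)\rho S. \tag{14}$$

If $a$ is a gate, its transit time is at most $S$. By (2) and (14), it contributes at least $u_a(\rho-1)S\ge u_aS\ge m_a$.

If $a$ is a road, then $\delta_am'_a\le\kappa S$. For $u_a=\infty$, this follows from $m'_a\le\bar D$. For finite $u_a$, it follows from $m'_a\le(\kappa/N)\,u_aS$. Hence $c_a(m'_a)\le(1+\kappa)S$. By (14) and (12), the road contributes at least $m'_a$.

Since $\sum_am_a\ge D$ and $D\le\bar D$, we obtain $\operatorname{cap}(\sigma)\ge\beta D$. Thus $T_f(\beta D)\le ih\le\alpha T$. Letting $T$ decrease to $T^*(D)$ completes the proof. ∎

## 4. Lower bounds.

Consider a single arc from $s$ to $t$ with static transit time

$$\tau(x)=1+x^d,\qquad d>0 .$$

Assumption 2.1 holds. The function $x\tau(x)$ is strictly increasing and convex, so Assumption 2.2 of [10] holds as well. For $d\ge1$, the function $\tau$ is itself convex. Put

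$$k:=1+\frac1d,\qquad\mu_k:=\inf_{\gamma>0}\frac{(\mathrm e^{k\gamma}-1)^{1/k}}{\gamma}.$$

THEOREM 4.1. *Let $\alpha<\beta^{1/k}\mu_k$. If $\bar D$ is sufficiently large and the arc has any capacity $u\in[\bar D,\infty]$, then no flow is $(\alpha,\beta)$-universal up to $\bar D$.*

*Proof.* Write $q:=1/k$. The static load at transit time $\tau$ is $y=\tau(\tau-1)^{1/d}$, which lies between $(\tau-1)^k$ and $\tau^k$. Hence

$$y^q\le\hat\tau(y)\le1+y^q .$$

Sending $D\le\bar D$ units during one unit of time shows that $T^*(D)\le2+D^q$.

Suppose that $f$ is $(\alpha,\beta)$-universal, and let $Z:=\beta\bar D>1$. We estimate

$$\Lambda:=\int_1^Zq\,z^{-1-q}\,T_f(z)\,dz+Z^{-q}\,T_f(Z)$$

in two ways. First, $T_f(z)\le\alpha(2+(z/\beta)^q)$ for $z\le Z$, and so

$$\Lambda\le\alpha\beta^{-q}(q\ln Z+1)+2\alpha. \tag{15}$$

For the second estimate, let $M(\xi)$ be the amount that has entered the arc when its odometer shows $\xi$, with $M(\xi)=0$ for $\xi\le0$. At that moment, $M(\xi-1)$ units have arrived. By (1),

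$$T_f(z)=\int_{\{\xi\ge0:\ M(\xi-1)<z\}}\hat\tau\big(M(\xi)-M(\xi-1)\big)\,d\xi .$$

Let $\tilde M:=\min\{Z,\max\{1,M\}\}$. Exchanging the order of integration gives

$$\Lambda=\int_{\{\xi\ge0:\ M(\xi-1)<Z\}}\frac{\hat\tau\big(M(\xi)-M(\xi-1)\big)}{\tilde M(\xi-1)^q}\,d\xi\;\ge\;\int_0^\infty\Big(\frac{\tilde M(\xi)}{\tilde M(\xi-1)}-1\Big)^q d\xi .$$

Here we used that increments of $\tilde M$ are at most those of $M$, and that the last integrand vanishes once $M(\xi-1)\ge Z$.

Put $\gamma(\xi):=q\ln\tilde M(\xi)-q\ln\tilde M(\xi-1)\ge0$. The last integrand equals $(\mathrm e^{k\gamma(\xi)}-1)^{1/k}$, which is at least $\mu_k\gamma(\xi)$. Moreover, $\tilde M(\xi)=1$ for $\xi\le0$ and $\tilde M(\xi)=Z$ for large $\xi$. So the integral of $\gamma$ telescopes to $q\ln Z$, and

$$\Lambda\ge\mu_k\,q\ln Z .$$

Since $\mu_k>\alpha\beta^{-q}$, this contradicts (15) for large $Z$. ∎

COROLLARY 4.2. *For every $\alpha<\mathrm e$ and every $\beta\in(0,1]$, there are a network with one arc and a bound $\bar D$ for which no $(\alpha,\beta)$-universal flow exists. The arc may be chosen with finite or with infinite capacity.*

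*Proof.* Let $k\ge2$ be an integer. Then $\mathrm e^{k\gamma}-1\ge(k\gamma)^k/k!$, so $\mu_k\ge k/(k!)^{1/k}$. As $k\to\infty$, this bound tends to $\mathrm e$, while $\beta^{1/k}$ tends to $1$. Apply Theorem 4.1 with $d=1/(k-1)$ for large $k$. ∎

Thus the constant $\mathrm e$ cannot be lowered in either part of Theorem 3.1. Standard transit time functions also give bounds well above $5/4$.

COROLLARY 4.3. *For $\tau(x)=1+x$ and $\alpha\le2.48$, an $(\alpha,1)$-universal flow need not exist. The same holds for the function of the Bureau of Public Roads and $\alpha\le1.76$.*

*Proof.* Up to the choice of units, these are the cases $d=1$ and $d=4$. The infimum defining $\mu_k$ is attained at the positive solution of $\gamma=1-\mathrm e^{-k\gamma}$. This gives $\mu_2=2.485\ldots$ and $\mu_{5/4}=1.767\ldots$. ∎

## 5. Concluding remarks.

Theorem 3.1(a) allows a capacity to be imposed on a road by placing a gate in front of it. The difference from an inflow capacity on the road itself is that flow may wait between the gate and the road. If such inflow capacities are present and the full demand is required, then our lower bound and the upper bound of [3] leave the optimal factor between $\mathrm e$ and $4$.

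The examples that approach $\mathrm e$ have concave static transit times. For convex static transit times, in the setting of Theorem 3.1(a), the optimal factor lies between $\mu_2=2.485\ldots$ and $\mathrm e$. We do not know whether a single affine arc is the worst case there.

Finally, the fixed point argument does not give a polynomial-time algorithm. It would be interesting to know whether $(\mathrm e+\varepsilon,1)$-universal flows can be computed efficiently, and whether the method also determines the optimal factor for inflow-dependent transit times [3, 9].
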